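# Score Variances Identify Nonlinear Causal Graphs, but Exponentially Many Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

The PICK algorithm finds the parents of a leaf by comparing the variances of the score before and after the leaf is deleted. To find the leaf itself, it uses the variance of the Hessian of the log-density. We ask whether deleting variables and comparing score variances can do both jobs, and at what cost. For nonlinear additive Gaussian noise models with arbitrary noise variances, the topological orders are exactly the minimizers of a product of score variances. The score variances of all $2^d$ marginals therefore determine the graph. Our main result is that exponentially many marginals are necessary. Finding a single leaf can require $2^{\Omega(d)}$ adaptive queries, even when each query returns the exact covariance matrix of the score of a marginal. By contrast, $d$ queries for Hessian variances suffice. Thus no ordering rule based on polynomially many Fisher information matrices is correct on the whole model class.

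## 1 Introduction

Score-matching methods recover a causal directed acyclic graph (DAG) from derivatives of the log-density. In a nonlinear additive Gaussian noise model, a node is a leaf exactly when its diagonal Hessian entry has variance zero (Rolland et al., 2022). Chen and Yi (2024) observed that the parents of a leaf can be read from a simpler statistic: they are the nodes whose score variance falls when the leaf is deleted. Their algorithm, PICK, alternates between these two tests.

The second test can be run after deleting any set of variables, whether or not they are leaves. This gives a table with one score variance for each node of each marginal. It is natural to ask whether this table makes the Hessian test unnecessary. Several recent algorithms order the nodes using a small part of the table, but their guarantees need conditions that compare the noise levels of different nodes. Such conditions depend on the units of measurement.

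Our contributions are as follows.

1. We show that the table determines the DAG with no condition on the noise variances. The criterion is invariant under rescaling of the variables (Theorem 1).
2. We construct exponentially many models with different causal orders whose Fisher information matrices agree exactly with one common table, apart from a few exceptional marginals. Each fixed marginal is exceptional for only an exponentially small fraction of the models (Theorem 2).
3. We conclude that learning the order from score variances takes $2^{\Theta(d)}$ queries (Corollary 1). This separates the mean of the Hessian, which is minus the Fisher information, exponentially from its variance.

## 2 Related works

ScoreSort (Montagna et al., 2023) repeatedly removes the node of least score variance. CaPS (Xu et al., 2024), FICO (Chen et al., 2025) and the basic rule of SSTS (Wu and Xie, 2026) rank nodes by Fisher information or by expected Hessians. The closest work is FiCS (Kang et al., 2026). It uses the same table as we do and recovers sparse additive noise models, including non-Gaussian ones, under a positive ordering margin. For Gaussian noise and nonlinear mechanisms, Theorem 1 removes the ordering conditions of these methods. Theorem 2 shows that some further restriction is unavoidable for any method that reads polynomially many marginals.

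Theorem 1 is a short consequence of the inequality of Stam (1959). It is an analogue of the residual-variance score of Bühlmann et al. (2014), and we minimize it by the usual dynamic program over subsets (Silander and Myllymäki, 2006). Fisher information was used as a causal asymmetry by Janzing and Schölkopf (2010).

Exponential lower bounds for conditional independence tests are obtained by hiding a missing edge (Franquesa Monés et al., 2026). They do not apply to our oracle, which returns real numbers and can orient every edge. Our hard graphs are known in advance to be complete.

Hiding rare exceptional sets in a symmetric table is a standard route to oracle lower bounds (Jensen and Korte, 1982). The difficulty here is to realize such a table exactly by a causal model. We use three classical tools: dithered quantization (Schuchman, 1964), limited independence from matrices with nonzero minors (cf. Joffe, 1974), and the Poincaré–Miranda theorem (see Kulpa, 1997).

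## 3 Preliminaries and Problem Setup

**Notation.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\mathbb T=\mathbb R/\mathbb Z$, and $\mathrm{TV}$ for total variation distance. The Fisher information of a real random variable $Y$ is $I(Y)$.

**Problem Setup.** Let $G$ be a DAG on a set $V$ of $d$ nodes, and let
$$X_j=f_j(X_{\mathrm{pa}(j)})+\sigma_jZ_j ,\qquad j\in V,$$
where the $Z_j$ are independent standard normal variables and the $\sigma_j>0$ are unknown.

**Assumption 1.** Each $f_j$ is smooth, its first derivatives have at most polynomial growth, and $\partial_i^2f_j\not\equiv0$ for every $i\in\mathrm{pa}(j)$.

For $S\subseteq V$, let $p_S$ be the density of $X_S$ and let $s^S=\nabla\log p_S(X_S)$. Write
$$\mathbf J(S)=\operatorname{Cov}(s^S),\qquad J_i(S)=\operatorname{Var}(s^S_i)\quad(i\in S).$$
Differentiating the joint density and its marginals gives
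$$s_i^V=-\frac{Z_i}{\sigma_i}+\sum_{k\in\mathrm{ch}(i)}\frac{Z_k}{\sigma_k}\,\partial_if_k,\qquad s_i^S=\mathbb E[s^V_i\mid X_S].\tag{1}$$
Hence $J_i(S)$ is nondecreasing in $S$. The summands in (1) are orthogonal, so
$$J_i(V)=\sigma_i^{-2}+\sum_{k\in\mathrm{ch}(i)}\sigma_k^{-2}\,\mathbb E(\partial_if_k)^2 .\tag{2}$$
This is the identity behind PICK: for a leaf $l$, we have $i\in\mathrm{pa}(l)$ exactly when $J_i(V)>J_i(V\setminus\{l\})$.

A *query* names a set $S$ and receives $\mathbf J(S)$ exactly. Algorithms may be adaptive and randomized, and may use unlimited computation.

## 4 Ordering by Variance Comparison

### 4.1 The main idea for two variables

Let $X_1=\sigma_1Z_1$ and $X_2=f(X_1)+\sigma_2Z_2$ with $f$ nonlinear. The Cramér–Rao and Gaussian Poincaré inequalities give
$$1/J_2(\{2\})\le\operatorname{Var}X_2<\sigma_2^2+\sigma_1^2\,\mathbb E f'(X_1)^2 .$$
By (2), this rearranges to
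$$\frac{J_1(\{1,2\})}{J_1(\{1\})}>\frac{J_2(\{1,2\})}{J_2(\{2\})}.\tag{3}$$
When the other variable is deleted, the cause loses a larger fraction of its score variance than the effect does. This comparison does not depend on units.

### 4.2 The algorithm

For an ordering $\pi=(\pi_1,\dots,\pi_d)$ of $V$, define
$$\mathcal F(\pi)=\prod_{k=1}^dJ_{\pi_k}(\{\pi_1,\dots,\pi_k\}).$$

**Theorem 1.** *Under Assumption 1, $\mathcal F(\pi)\ge\prod_j\sigma_j^{-2}$, with equality if and only if $\pi$ is a topological order of $G$.*

This gives the following procedure, which makes $2^d-1$ queries and uses only diagonal entries.

> **Algorithm 1.**
> 1. Set $\mathcal F^*(\emptyset)=1$. In order of increasing $|S|$, compute $\mathcal F^*(S)=\min_{i\in S}\mathcal F^*(S\setminus\{i\})J_i(S)$.
> 2. Set $S=V$. While $S$ is nonempty, take a minimizer $l$ for $S$, declare its parents to be $\{i\in S\setminus\{l\}:J_i(S)>J_i(S\setminus\{l\})\}$, and remove $l$ from $S$.

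### 4.3 The lower bound

Inequality (3) suggests that a few local comparisons might replace this search. They cannot.

Let $d=2m+1\ge81$ and $\theta=\lfloor m/40\rfloor$. Divide $V$ into a node $0$ and pairs $V_1,\dots,V_m$. The two nodes of a pair are *twins*. A *choice* $T$ labels one node $c_t$ of each pair $V_t$ as *early* and the other node $u_t$ as *late*. It defines the order
$$\pi_T=(0,c_1,\dots,c_m,u_1,\dots,u_m).$$
A set of nodes is *small* if it meets at most $\theta$ pairs, and *large* otherwise. It is *revealing* for $T$ if it is large and contains no late node.

**Theorem 2.** *There are diagonal matrices $\mathbf J^*(S)$, $S\subseteq V$, with the following property. For each of the $2^m$ choices $T$, there is a model satisfying Assumption 1 whose graph is the complete DAG with order $\pi_T$, and in which*
$$\mathbf J(S)=\mathbf J^*(S)\quad\text{for every }S\text{ that is not revealing for }T.$$

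**Corollary 1.** *Let $T$ be uniformly random. An algorithm making at most $q$ queries to the corresponding model outputs its leaf with probability at most $\frac12+q\,2^{-\theta-1}$. In particular, success probability $2/3$ on all models satisfying Assumption 1 requires*
$$q\ge\tfrac13\,2^{\lfloor(d-1)/80\rfloor}.$$

**Query complexity.** Adding an isolated node extends the lower bound for finding a topological order to even $d$. Together with Algorithm 1, this shows that the query complexity is $2^{\Theta(d)}$. The Hessian test orders the same models using $d$ marginals.

**Idea of the construction.** Twins must look alike, although (3) says that a parent normally gains more from its child than the child gains from it. We spread each late node over a long comb of narrow teeth. Its early twin sets only the phase of the comb. Learning the phase greatly increases the Fisher information of the late node, at a much smaller cost to the twin.

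The choice of tooth is made by many other early nodes, in a way that small sets cannot detect. This leaves enough slack to correct every non-revealing entry of the table, by mixing in auxiliary models selected by node $0$. A fixed-point argument makes the agreement exact. All proofs are in Appendix A.

## 5 Conclusion

Comparing score variances under deletion identifies a nonlinear additive Gaussian noise model, but it can need exponentially many marginals. The Hessian step of PICK therefore cannot be replaced efficiently by more comparisons of this kind.

These are population results. The lower bound concerns algorithms that access the distribution through Fisher information matrices, and does not restrict other uses of samples. The hard models are dense and have very large derivatives. We do not know whether the bound persists with uniformly bounded derivatives and noise variances in a fixed range, and we have not tried to optimize the constant $1/80$.

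## A Proofs

### A.1 Proof of Theorem 1

Stam's inequality says that a real random variable $Y$ with finite variance and finite Fisher information has entropy $H(Y)\ge\frac12\log(2\pi e/I(Y))$. Equality holds only for Gaussians (Stam, 1959; Carlen, 1991). Apply it to the conditional laws of $X_i$, and then apply Jensen's inequality:
$$H(X_i\mid X_{S\setminus\{i\}})\ge\tfrac12\log\bigl(2\pi e/J_i(S)\bigr).$$
Equality forces almost all of these conditional laws to be Gaussian with one common variance. Along any order, the left sides sum to $H(X)=\sum_j\frac12\log(2\pi e\sigma_j^2)$. This proves the inequality. For a topological order, (2) applied to each initial segment gives equality.

Conversely, suppose equality holds, and let $l=\pi_d$. Then
$$\partial_l^2\log p_V=-\sigma_l^{-2}+\sum_{k\in\mathrm{ch}(l)}\sigma_k^{-2}\bigl[(x_k-f_k)\partial_l^2f_k-(\partial_lf_k)^2\bigr]$$
is constant. We argue as in Rolland et al. (2022). If $l$ has children, let $k$ be the last of them in a topological order. Differentiating in $x_k$ gives $\partial_l^2f_k\equiv0$, contrary to Assumption 1. So $l$ is a leaf and $J_l(V)=\sigma_l^{-2}$. Delete $l$ and use induction. ∎

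### A.2 Proof of Corollary 1

A fixed set is revealing only if it meets more than $\theta$ pairs, each in its early node alone. This has probability at most $2^{-\theta-1}$.

Fix the algorithm's random seed and run it for at most $q$ queries against $\mathbf J^*$. With probability at least $1-q2^{-\theta-1}$, none of these queries is revealing for $T$. In that case, by Theorem 2, the real run is identical. The output of the run against $\mathbf J^*$ does not depend on $T$, so it equals $u_m$ with probability at most $1/2$. Average over the seed. ∎

### A.3 Two estimates

**Lemma 1.** *Let $(s,O)$ and $(s',O')$ be defined on one probability space, where $s,s'$ are real and $\mathbb Es^4,\mathbb Es'^4\le C$. Suppose that, outside an event of probability $\varepsilon$, we have $|s-s'|\le\varepsilon$ and each of $O,O'$ is a fixed measurable function of the other. Then*
$$\|\mathbb E[s\mid O]\|_2^2-\|\mathbb E[s'\mid O']\|_2^2\to0\quad\text{as }\varepsilon\to0,$$
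*at a rate depending only on $C$.*

*Proof.* Clipping $s$ and $s'$ to $[-k,k]$ changes each by at most $\sqrt C/k$ in $L^2$. After clipping,
$$\|\mathbb E[s\mid O]\|_2^2=\mathbb Es^2-\min_{|\psi|\le k}\mathbb E(s-\psi(O))^2 .$$
Transferring a predictor from one observation to the other shows that the clipped quantities differ by $O(k^2\varepsilon)$. Take $k=\varepsilon^{-1/4}$. ∎

It follows that $J_i(S)$ is continuous in a parameter if the mechanisms and their gradients are pointwise continuous in it and the scores have uniformly bounded fourth moments. To see this, use Scheffé's lemma to couple the two laws, and apply Lemma 1 to (1).

**Lemma 2.** *Let $u\in S$ be a leaf with $\sigma_u=1$, let $0<\delta\le1$, and let $\tau=\mathrm{TV}(X_S,X_S+\delta\mathbf e_u)$. Then $J_u(S)^{1/2}\le C(\delta+\tau^{1/4}/\delta)$ for an absolute constant $C$.*

*Proof.* Let $g=\mathbb E[e^{\delta Z_u-\delta^2/2}-1\mid X_S]$. Then $1+g$ is the density ratio of the two laws, so $\|g\|_1=2\tau$. Also $\|g\|_3\le C$, and interpolation gives $\|g\|_2\le C\tau^{1/4}$. Finally, $\|(e^{\delta Z_u-\delta^2/2}-1)/\delta-Z_u\|_2\le C\delta$, and $s_u^S=-\mathbb E[Z_u\mid X_S]$. ∎

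### A.4 The building blocks

Fix $T$. From now on, $C$ denotes constants depending only on $d$, and "last" refers to $\pi_T$. For $i\ne0$, let $t(i)$ be the index of its pair and put $V(i)=V_{t(i)}$.

A *regime* is an additive Gaussian noise model in the order $\pi_T$, with unit noise variances and smooth Lipschitz mechanisms, except that node $0$ is a uniform variable $\omega\in\mathbb T$. Regimes need not satisfy the nonlinearity condition, and we consider their entries $J_i(S)$ only for $i\neq0$. A node is *idle* if $X_i=Z_i$.

Given an integer $A$, put $n_i=A^2$ for early nodes and $n_i=1$ for late nodes. Define
$$\bar J_i(S)=J_i(S)/n_i,\qquad \Delta_i(S)=\bar J_i(S)-\bar J_i(S\cap V(i))\ge0 .$$

**Lemma 3.** *For every $\varepsilon_1\in(0,1)$ there is $C_1\ge1$ such that the following holds for every $\varepsilon_0\in(0,1)$ and all sufficiently large $A$. There are two* main regimes*, and one* $U$-regime *for each large non-revealing set $U$, with these properties.*

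*(a) In all of them, $\Delta_i(S)=0$ for small $S$, and $J_u(\{u\})\le A^{-2}$ for late $u$.*

*(b) Each early node is idle in at least one main regime. In both main regimes, all $\Delta_i(S)\le\varepsilon_0$, and each pair satisfies*
$$J_{u_t}(\{u_t\})\le A^{-2}/10,\qquad J_{u_t}(V_t)\ge1-\varepsilon_0,\qquad \bar J_{c_t}(V)\le\varepsilon_0 .$$

*(c) Let $h$ be the last node of $U$, which is late. In the $U$-regime,*
$$J_h(V)=1,\qquad J_h(U)\ge1-\varepsilon_1,\qquad J_h(S)\le\varepsilon_1\ \text{ if }U\not\subseteq S .$$
*Moreover, $\bar J_i(V)\le C_1$ for all $i$, and $\Delta_i(S)\le\varepsilon_0$ whenever $i\ne h$ and $t(i)\ge t(h)$.*

*Proof.* We choose large integers $\Lambda,D,\Lambda_0,W,A$ in this order, each larger than the preceding one. The first depends only on $d$ and $\varepsilon_1$.

**Construction.** For a $U$-regime, select $\theta$ pairs that meet $U$ and do not contain $h$. Call them *masks*. Select $27\theta$ further pairs not containing $h$. Let $P$ consist of the first $14\theta$ of their early nodes, and let $M$ consist of the other $13\theta$.

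The main regimes have no masks and no $h$, and we put $U=\emptyset$ for them. In both, $P$ consists of the first $14\theta$ early nodes. They use two disjoint sets $M$ of $13\theta$ subsequent early nodes. All these selections are possible because $m\ge40\theta$.

Let $a$ and $b$ be integer matrices, of the sizes needed below, all of whose square submatrices are nonsingular. Integer multiples of rational Cauchy matrices will do. Early nodes $c\notin M$ are idle, and we put $\xi_c=\Phi(X_c)$. For $k\in M$, put
$$X_k=W\cos\Bigl(2\pi\sum_{j\in P}a_{kj}\xi_j\Bigr)+Z_k,\qquad \xi_k=F_W(X_k),$$
where $F_W$ is the distribution function of $X_k$. Every $\xi_c$ is uniform on $\mathbb T$, and $\|F_W'\|_\infty\to0$ as $W\to\infty$. Set $N_c=A$ for $c\in M$, and $N_c=W$ for the other early nodes.

For each late node $u$, define
$$\beta_u=C_0A\sum_{r=1}^{12}\cos\Bigl(2\pi\sum_{k\in M}b_{(u,r),k}\,\xi_k\Bigr).$$
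A sum of four independent cosines of uniform angles has compact support and characteristic function $O(t^{-2})$. Its density therefore has a square-integrable derivative, and hence bounded variation. A sum of three independent variables whose densities have bounded variation has finite Fisher information (Bobkov et al., 2014). Step 1 shows that the twelve angles above are independent and uniform. We may therefore fix $C_0$ so that $I(\beta_u)\le A^{-2}/10$.

For $L\ge8$, let $e_L$ be a smooth $1$-periodic function with $e_L(x)=-x$ for $|x|\le\frac12-\frac1L$. Define the dithered quantizer
$$Q_L(\beta,\alpha)=\beta+L\,e_L(\beta/L-\alpha).$$
It is $1$-periodic in its *phase* $\alpha$. Call $(\beta,\alpha)$ *regular* if $\beta/L-\alpha$ is within $\frac12-\frac2L$ of an integer $n$. In that case,
$$Q_L(\beta',\alpha')=L(n+\alpha')\quad\text{whenever }|\beta'-\beta|+L|\alpha'-\alpha|\le1.\tag{4}$$
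If $\alpha$ is uniform on $\mathbb T$ and independent of $\beta$, then $(\beta,\alpha)$ is regular with probability $1-4/L$, and $Q_L(\beta,\alpha)-\beta$ is independent of $\beta$.

We now define the late nodes. Below, $c$ denotes the twin of $u$.

- A mask whose late node $u$ lies in $U$ is called a *Gaussian pair*. Put $X_u=AX_c+Z_u$.
- Every other late node $u\ne h$ is called *ordinary*. Put $X_u=Q_{\Lambda_0}(\beta_u,N_c\xi_c)+Z_u$.
- Put $X_h=Q_\Lambda(\beta_h,\alpha_h)+Z_h$.

The phase $\alpha_h$ is the sum of the following terms.

| Part of $U\setminus\{h\}$ | Term |
|---|---|
| node $0$ | $\omega$ |
| early node $c$ outside the Gaussian pairs | $D\Lambda_0N_c\xi_c$ |
| ordinary node $u$ | $X_u$ |
| Gaussian pair with $c\notin U$ | $A\,\Phi\bigl(X_u/\sqrt{1+A^2}\bigr)$ |
| Gaussian pair with $c\in U$ | $\Phi(X_c)+X_u-AX_c$ |

**Step 1: small sets.** An integer matrix of full row rank maps the uniform law on a torus to the uniform law on the target torus. Let $S$ be small, and let $E$ be the set of early nodes of the pairs that it meets.

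Since $|P\setminus E|\ge|M|$, the angles defining $X_M$ are independent and uniform given all early variables outside $M\cup(P\setminus E)$. Thus the early variables outside $P\setminus E$ are mutually independent. Since $|M\setminus E|\ge12|E|$, the same argument applies to the angles defining the relevant $\beta_u$. Consequently,
$$\omega\quad\text{and}\quad X_{c_t},\ \beta_{u_t},\ Z_{u_t}\qquad(c_t\in E)\tag{5}$$
are mutually independent.

If $h\in S$, some mask is disjoint from $S$. Its term in $\alpha_h$ is uniform on $\mathbb T$ and is a function of the two noises of that mask. These noises enter neither the variables (5) nor the other terms of $\alpha_h$. Hence $\alpha_h \bmod 1$ is uniform and independent of (5).

It follows that $\omega$ and the blocks $X_{S\cap V_t}$ are independent, so $\Delta_i(S)=0$. Taking $S=\{u\}$ shows that each quantizer has a uniform phase independent of its first argument. An ordinary node, or $h$, is therefore $\beta_u$ plus an independent variable, which gives $J_u(\{u\})\le A^{-2}/10$. In a Gaussian pair, $J_u(\{u\})=1/(1+A^2)$. This proves (a).

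**Step 2: upper bounds from (2).** Let $c$ be early and outside the Gaussian pairs. If $c\notin M$, all derivatives $\partial_cf_k$ are bounded independently of $A$. If $c\in M$, they are bounded by $C(\Lambda,D,\Lambda_0)\,A\|F_W'\|_\infty$. Taking $W$ and then $A$ large gives $\bar J_c(V)\le\varepsilon_0$.

For a late node $u$ we have $|\partial_u\alpha_h|\le1$. For the early node $c$ of a Gaussian pair we have $|\partial_c\alpha_h|\le A+1$. Thus $\bar J_i(V)\le C_1$ for all $i$, where $C_1$ depends only on $d$ and $\Lambda$.

**Step 3: a known phase.** Let $u$ be $h$ or an ordinary node outside $U$. It is a leaf, so $J_u(V)=1$. By (4), $Z_u$ can be recovered from $X_u-L\alpha\bmod L$, unless the arguments are irregular or $|Z_u|\ge L/2$.

Apply Lemma 1 to the observations with and without $Z_u$ appended. For large $\Lambda$ and $\Lambda_0$, this gives $J_h(U)\ge1-\varepsilon_1$, and $J_u(V(u))\ge1-\varepsilon_0$ for ordinary $u\notin U$.

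**Step 4: an unknown phase.** Let $j$ precede $u$. Let $\Psi$ add $\delta$ to coordinate $u$, transform coordinate $j$ invertibly in a way that may depend on earlier coordinates, and fix the remaining coordinates. Comparing the conditional laws one coordinate at a time gives
$$\mathrm{TV}(X,\Psi X)\le\kappa+\sum_{k\ne j}\mathbb E\min\bigl\{1,\ |f_k(\Psi X)-f_k(X)-\delta\mathbf 1_{k=u}|\bigr\}.\tag{6}$$
Here $\kappa$ is the mean total variation distance between the conditional law of $X_j$ and its image. The right side bounds $\tau$ in Lemma 2 for $S=V\setminus\{j\}$.

For an early node $j$ outside the Gaussian pairs, a *$\rho$-rotation* is the map on $X_j$ that adds $\rho/N_j$ to $\xi_j$ modulo $1$. We take $\rho\le1/(2\Lambda_0)$. Its effects are as follows.

- If $j\notin M$, then $\kappa=0$. If $j\in M$, then $\kappa\to0$ as $A\to\infty$, since the conditional density of $\xi_j$ does not depend on $A$ and translation is continuous in $L^1(\mathbb T)$.
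- Each $f_k$ with $k\in M$, and each $\beta_u$, changes by at most $C\rho$.
- By (4), outside an event of probability $C/\Lambda_0$, the mechanism of an ordinary twin of $j$ increases by $\Lambda_0\rho$, and the mechanisms of all other ordinary nodes are unchanged.

First let $u\notin U$ be ordinary, with twin $j$. Take $\delta=1/D$ and $\rho=1/(D\Lambda_0)$, so that $\Lambda_0\rho=\delta$. If $h$ is present, then $\alpha_h$ changes by an integer, so $f_h$ changes by at most $C(\Lambda)\rho$. Thus (6) is at most $C(\Lambda)/\Lambda_0+o(1)$ as $A\to\infty$. Taking $D$, then $\Lambda_0$, then $A$ large, Lemma 2 gives $J_u(V\setminus\{j\})\le\varepsilon_0$. With Step 3 and monotonicity, this gives $\Delta_u(S)\le\varepsilon_0$ for all $S$.

Now let $u=h$ and $j\in U\setminus\{h\}$. Fix a small $\delta\le\frac12$ depending only on $\varepsilon_1$. Transform coordinate $j$ as follows.

| Node $j$ | Transformation |
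|---|---|
| $0$ | rotate $\omega$ by $\delta/\Lambda$ |
| early, outside the Gaussian pairs | $\rho$-rotation with $\rho=\delta/(\Lambda D\Lambda_0)$ |
| ordinary, or late in a Gaussian pair with $c\in U$ | add $\delta/\Lambda$ |
| late in a Gaussian pair with $c\notin U$ | add $\delta/(\Lambda\varphi(X_c))$ |
| early in a Gaussian pair | subtract $\delta/(\Lambda A)$ |

In every case, $\alpha_h$ increases modulo $1$ by $\delta/\Lambda+o_{\mathbb P}(1)$ as $A\to\infty$. In the fourth case this uses $X_j/\sqrt{1+A^2}\to X_c$. By (4), $f_h$ increases by $\delta+o_{\mathbb P}(1)$ outside an event of probability $4/\Lambda$. In the fifth case, the mechanism of the twin changes by $\delta/\Lambda$. In all cases, (6) is therefore at most
$$C/\Lambda+\mathbb E\min\{1,1/(\Lambda\varphi(Z))\}+o(1)\qquad(A\to\infty),$$
where $Z$ is standard normal. The first two terms tend to zero as $\Lambda\to\infty$ and do not involve the later parameters. Lemma 2 now gives $J_h(V\setminus\{j\})\le\varepsilon_1$.

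Finally, a node $i\ne h$ with $t(i)\ge t(h)$ is either early and outside the Gaussian pairs, or ordinary and outside $U$. The same is true of every node $i\neq 0$ in a main regime. Steps 2–4 therefore complete the proofs of (b) and (c). ∎

### A.5 Choosing the weights

We need two more families of regimes.

In the *floor regime* of a late node $u$, put $X_{u_t}=AX_{c_t}+Z_{u_t}$ for all $u_t\ne u$, and let the other nodes be idle. Here all $\Delta_i$ vanish and all $\bar J_i\le2$. Also $J_u(\{u\})=1$, while $J_{u_t}(\{u_t\})\le A^{-2}$ for $u_t\neq u$.

In an *elementary regime* on a set $U$ with $|U|\ge2$ and last node $h$, put
$$X_h=\cos\Bigl(2\pi\sum_{j\in U\setminus\{h\}}\nu_j\xi_j\Bigr)+Z_h ,$$
and let the other nodes be idle. Here $\xi_0=\omega$, $\xi_j=\Phi(X_j)$ otherwise, and the $\nu_j$ are positive integers. The coordinates of $X_S$ are independent unless $U\subseteq S$. Hence
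$$J_h(S)=1-\ell\,\mathbf 1_{U\not\subseteq S},\qquad J_j(S)=1+\gamma_j\mathbf 1_{U\subseteq S}\quad(j\in U\setminus\{0,h\}),\tag{7}$$
and all other entries equal $1$. The constant $\ell=1-I(\cos2\pi\omega+Z)$ is positive. By (2), $\gamma_j\le2\pi\nu_j^2$, and $\gamma_j\to\infty$ as $\nu_j\to\infty$.

**The target table.** Set $K=200\cdot2^d$ and $\varepsilon_1=K^{-d-1}$, and take $C_1$ from Lemma 3. Choose $\Gamma$ large, set $\varepsilon_0=\Gamma^{-m}K^{-d}/100$, and then choose $A$ large. For $i\ne0$, define
$$J_i^*(\{i\})=A^{-2},\qquad J_i^*(V(i))=1,$$
$$J^*_i(S)=J_i^*(S\cap V(i))+y_i(S)\qquad(S\not\subseteq V(i)),$$
where
$$y_i(S)=\Gamma^{-t(i)}K^{|S|-d}\times\begin{cases}1,&S\text{ large},\\A^{-5},&S\text{ small}.\end{cases}$$
This table is invariant under swapping twins.

We will average regimes and rescale the variables. In the rest of this subsection, $\bar J_i$ and $\Delta_i$ denote weighted averages over regimes. For $i\neq0$ and non-revealing $S\ni i$, consider the residual
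$$R_{i,S}=\begin{cases}\lambda_i\bar J_i(S)-J_i^*(S),&S\subseteq V(i),\\ \lambda_i\Delta_i(S)-y_i(S),&S\not\subseteq V(i).\end{cases}$$
If all residuals vanish, then $\lambda_i\bar J_i(S)=J_i^*(S)$ for all these $(i,S)$.

Assign one unknown to each residual, as in the following table. Here $c$ is early and $u$ is late, and $S\not\subseteq V(i)$ in the last three rows.

| Residual | Unknown | Role |
|---|---|---|
| $(c,\{c\})$ | $\lambda_c\in[\frac12,4]$ | scale |
| $(u,V(u))$ | $\lambda_u\in[\frac12,4]$ | scale |
| $(u,\{u\})$ | $x\in[0,4A^{-2}]$ | floor regime of $u$, with weight $x$ |
| $(c,V(c))$ | $x\in[0,4]$ | boost of $c$ on $V(c)$ |
| $i$ not last in $S$ | $x\in[0,5y_i(S)]$ | boost of $i$ on $S$ |
| $i$ last, $S$ small | $x\in[0,5y_i(S)]$ | elementary regime on $S$ with all $\nu_j=1$, with weight $xn_i/\ell$ |
| $i$ last, $S$ large | $x\in[0,5y_i(S)]$ | $S$-regime of Lemma 3, with weight $x$ |

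A *boost* of $i$ on $U$ is the elementary regime on $U$ with $\nu_i=\nu$ and all other $\nu_j=1$, taken with weight $xn_i/\gamma_i$. The two main regimes share the remaining weight equally.

**Lemma 4.** *For large $\Gamma$, $A$ and $\nu$, chosen in this order, each residual is negative when its unknown is at its lower endpoint and positive when it is at its upper endpoint, whatever the values of the other unknowns.*

*Proof.* By (7), as $\nu\to\infty$ the weight of a boost of $i$ on $U$ tends to zero, and its only limiting effect is to add $x\mathbf 1_{U\subseteq S}$ to $\bar J_i(S)$. The convergence is uniform on the compact box of unknowns. It therefore suffices to prove the strict inequalities in this limit.

The total weights of the $U$-regimes, the floor regimes and the elementary regimes of the sixth row are at most $C/\Gamma$, $CA^{-2}$ and $CA^{-3}$, respectively. Each main regime thus has weight at least $0.49$.

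*The scales.* Lemma 3(b) gives $\bar J_c(\{c\})\ge A^{-2}/3$ and $\bar J_u(V(u))\ge\frac12$. By (2) and monotonicity, $\bar J_c(\{c\})\le A^{-2}$ and $\bar J_u(V(u))\le1$. This settles the first two rows.

*Upper endpoints.* In every other row, the assigned regime alone contributes at least four times the target. For the last row, use $\Delta_h(U)\ge1-2\varepsilon_1$ in the $U$-regime. All other contributions are nonnegative and $\lambda_i\ge\frac12$, so the residual is positive.

*Lower endpoints.* Since $\lambda_i\le4$, it suffices to show that the remaining contributions total less than a quarter of the target. In the third and fourth rows, Lemma 3 gives
$$\bar J_u(\{u\})\le A^{-2}\Bigl(\frac1{10}+\frac C\Gamma+\frac CA\Bigr),\qquad \bar J_c(V(c))\le\varepsilon_0+\frac{CC_1}\Gamma+\frac C{A^2},$$
which suffices.

For the last three rows, put $y=y_i(S)$. The contributions to $\Delta_i(S)$ are the following.

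1. The regimes assigned to $(i,U)$ with $U\subsetneq S$ and $U\not\subseteq V(i)$ contribute at most $2^d\cdot5y/K=y/40$.
2. An elementary regime of the sixth row with last node $h\ne i$ contributes only if $i\in U\subseteq S$. By (7), it then contributes at most $C(n_h/n_i)\Gamma^{t(i)-t(h)}y$. Either $i$ and $h$ have the same type and $t(i)<t(h)$, or $i$ is early and $h$ is late. The total is at most $C(\Gamma^{-1}+\Gamma^mA^{-2})y$.
3. The $U$-regimes with last node $i$ and $U\not\subseteq S$ contribute at most $2^d\cdot5K^d\varepsilon_1y=y/40$.
4. The $U$-regimes with $t(h)>t(i)$ contribute at most $CC_1y/\Gamma$.
5. The main regimes and the remaining $U$-regimes contribute at most $\varepsilon_0\le y/100$.

Items 3–5 are stated for large $S$. For small $S$ they vanish by Lemma 3(a). All other regimes contribute zero, so the total is less than $y/4$. ∎

By compactness, Lemma 4 remains true when the lower endpoints $0$ are replaced by sufficiently small positive numbers. We make this replacement, so that all weights are bounded away from zero.

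### A.6 Proof of Theorem 2

We combine the regimes into one model. Number them $r=1,2,\dots$, and let $w_r$ be their weights.

**The model.** Let $X_0$ be standard normal, so that $2\Phi(|X_0|)-1$ is uniform on $[0,1]$. Divide $[0,1]$ into equal intervals indexed by the sign vectors $\varsigma\in\{\pm1\}^{V\setminus\{0\}}$. Subdivide all of these intervals in the same proportions:

- First comes one *auxiliary* piece for each set $U\ni0$ with $|U|\ge2$. These pieces have equal lengths and total relative length $\varepsilon$.
- Then comes one piece of relative length $(1-\varepsilon)w_r$ for each regime $r$.

Let $\omega\in[0,1]$ be the affine coordinate of $2\Phi(|X_0|)-1$ within its piece. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near the endpoints, and equal to $1$ on $[\varepsilon,1-\varepsilon]$.

On the piece of regime $r$, whose mechanisms we denote by $g_k$, define recursively
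$$Y_k=\chi(\omega)g_k(\omega,Y)+Z_k,\qquad X_k=\varsigma_k\bigl(Y_k+rB\chi(\omega)\bigr),$$
where $B$ is large. On the auxiliary piece of $U$, with last node $h$, put $X_k=\varsigma_kY_k$, where $Y_k=Z_k$ for $k\ne h$ and
$$Y_h=v_U\,\chi(\omega)\cos\Bigl(2\pi\nu_0\omega+2\pi\sum_{j\in U\setminus\{0,h\}}\Phi(Y_j)\Bigr)+Z_h .$$
The amplitudes $v_U\in[0,1]$ are new unknowns, and the frequency $\nu_0$ is chosen last.

The variables $\varsigma_kZ_k$ are independent standard normals, independent of $X_0$. So $X$ is an additive Gaussian noise model in the order $\pi_T$. Its mechanisms are smooth, and their first derivatives have at most linear growth. By the remark after Lemma 1, all $J_i(S)$ are continuous in the unknowns.

**Off-diagonal entries.** The law of $X$ is invariant under $X_0\mapsto-X_0$, so the entries $(0,j)$ of $\mathbf J(S)$ vanish. Now let $i,j\neq0$ be distinct. If $0\notin S$, the law of $X_S$ is invariant under $X_i\mapsto-X_i$, so entry $(i,j)$ vanishes. If $0\in S$, this entry is the mean of the corresponding entry conditional on $X_0$. The conditional entry is $\varsigma_i\varsigma_j$ times a quantity independent of $\varsigma$, so its mean is zero. Thus every $\mathbf J(S)$ is diagonal.

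**Diagonal entries for $i\ne0$.** By (1), $s^V_i$ has a fourth moment bounded independently of $\varepsilon$, $B$, $\nu_0$ and the unknowns.

Consider an ideal experiment that draws $r$ with probability $w_r$, draws uniform signs, and runs regime $r$. Couple it with our model using the same $\omega$, signs and noises. Outside an event of probability at most $3\varepsilon+o(1)$ as $B\to\infty$, the two experiments have the same $r$ and $Y$, we have $\chi(\omega)=1$, and all $|Y_k|<B/2$.

Outside that event, $s_i^V$ equals $\varsigma_i$ times the score of the regime. Also, $X_{S\setminus\{0\}}$ and $(r,(\varsigma_k,Y_k)_{k\in S\setminus\{0\}})$ determine each other, as do $X_0$ and $(\operatorname{sign}X_0,\varsigma,r,\omega)$. Lemma 1 shows that $J_i(S)$ is arbitrarily close to the weighted average of its values in the regimes, when $\varepsilon$ is small and $B$ is large. This holds uniformly in $\nu_0$ and in all the unknowns.

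Fix $\varepsilon$ and $B$ so that the strict inequalities of Lemma 4 hold for the residuals of the actual model.

**Diagonal entries for node $0$.** For $S\ni0$,
$$J_0(S)=1+\mathbb E\bigl(\partial_0\log p(X_{S\setminus\{0\}}\mid X_0)\bigr)^2 .$$
Split the expectation over the pieces. The regime pieces contribute a bounded amount that does not involve $\nu_0$ or the $v_U$.

If $U\subseteq S$, the auxiliary pieces of $U$ contribute $v_U^2\gamma_U$, where $\gamma_U$ does not depend on $S$ or on the unknowns, and $\gamma_U\to\infty$ as $\nu_0\to\infty$. If $U\not\subseteq S$, the conditional law of $X_{S\setminus\{0\}}$ on these pieces does not depend on $\nu_0$, so their contribution is bounded. Möbius inversion gives
$$\mu_U:=\sum_{S:\,0\in S\subseteq U}(-1)^{|U\setminus S|}J_0(S)=v_U^2\gamma_U+O(1)\qquad(0\in U,\ |U|\ge2),$$
where the $O(1)$ term is bounded uniformly in $\nu_0$ and the unknowns. Choose $\mu$ larger than this bound, and then choose $\nu_0$ so that every $\gamma_U>2\mu$. The new residual $\mu_U-\mu$ is negative at $v_U=0$ and positive at $v_U=1$.

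**Exact agreement.** The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for every $k$, its $k$th coordinate is negative on the lower $k$th face and positive on the upper $k$th face. We have verified these conditions for all the residuals. They therefore vanish simultaneously at some point, which must lie in the interior of the box.

At this point, multiply each $X_i$ with $i\ne0$ by $(n_i/\lambda_i)^{1/2}$. This multiplies $J_i(S)$ by $\lambda_i/n_i$, leaves the other diagonal entries unchanged, and keeps the matrices diagonal. In the rescaled model,
$$J_i(S)=J_i^*(S)\qquad(i\ne0,\ S\text{ not revealing}),$$
$$J_0(S)=1+\mu\bigl(2^{|S|-1}-1\bigr)=:J^*_0(S)\qquad(S\ni 0).$$

Every $v_U$ is positive. For nonzero $j$ preceding $k$, the auxiliary piece of $\{0,j,k\}$ shows that $\partial_j^2f_k\not\equiv0$. The auxiliary piece of $\{0,k\}$ shows that $\partial_0^2f_k\not\equiv0$. Hence the graph is complete and Assumption 1 holds.

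This proves the theorem for one choice $T$. The table $\mathbf J^*$ is invariant under swapping twins, so relabelling the model proves it for every choice. ∎
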